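# ROBUST DESIGNS FOR POLYNOMIAL MODELS OF HIGH ORDER: A SQUARE-ROOT LAW

Claude

*Autonomous unpublished manuscript*

Abstract: A polynomial of degree $d$ with $p$ coefficients is fitted to $n$ observations on a region in $\mathbb R^s$, while the true response departs from the model by a function in a reproducing kernel Hilbert space. We study the optimal designs for the variance–bias criterion of Yue and Hickernell as $d\to\infty$. On every Lipschitz region, the all-variance (I-optimal) designs converge to a density proportional to the square root of the equilibrium density. The efficiency of the uniform design converges to the squared Hellinger affinity between the uniform and equilibrium measures. If the linear estimator may be chosen and $n/p\to\infty$, the square-root law remains optimal in the presence of bias, for every continuous kernel. For ordinary least squares on the cube, with bias in the Sobolev space $H^m$, the optimal designs change from the square-root law to the uniform law when $n$ passes the order $d^{s+2m}$.

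Key words and phrases: Christoffel function, equilibrium measure, I-optimality, model-robust designs, uniform design.

## 1. Introduction

Suppose that a polynomial is to be fitted to the observations

$$y_i=\theta^\top g(x_i)+h(x_i)+\epsilon_i,\qquad i=1,\ldots,n,\tag{1.1}$$

whose errors are uncorrelated, with mean 0 and variance $\sigma^2$. The design region $\mathcal X\subset\mathbb R^s$ is the closure of a bounded Lipschitz domain, scaled to have volume one. The entries of $g$ form an $L_2(\mathcal X)$-orthonormal basis of $\mathcal P_d$, the polynomials of total degree at most $d$. There are $p=p_d=\binom{d+s}{s}$ of them. The unknown bias $h$ belongs to

$$\mathcal H=\Big\{h\in\mathcal F:\ \int_{\mathcal X}g(x)h(x)\,dx=0\Big\},$$

where $\mathcal F$ is a fixed Hilbert space with a continuous reproducing kernel. We write $\|h\|$ for the norm in $\mathcal F$, $\|h\|_2$ for the norm in $L_2(\mathcal X)$, and $K$ for the kernel of $\mathcal H$.

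Let $\boldsymbol X$ have rows $g(x_i)^\top$ and let $\boldsymbol K=(K(x_i,x_j))$. A linear estimator $\hat\theta=\boldsymbol Ly$ with $\boldsymbol{LX}=\boldsymbol I$ obeys the sharp bound $E|\hat\theta-\theta|^2\le\sigma^2J_{\rm v}+\|h\|^2J_{\rm b}$, where

$$J_{\rm v}=\operatorname{tr}(\boldsymbol{LL}^\top),\qquad J_{\rm b}=\lambda_{\max}(\boldsymbol{LKL}^\top).$$

For ordinary least squares these are the variance and bias discrepancies of Yue and Hickernell (1999), who proposed minimizing the compound criterion

$$J=rJ_{\rm v}+(1-r)J_{\rm b}.\tag{1.2}$$

The continuous uniform design has $J_{\rm b}=0$ and $J_{\rm v}=p/n$, so it is an all-bias design. Yue and Hickernell compared all-bias and optimal designs numerically for $d\le2$ and $s\le4$. They left open how the efficiency depends on $n$, $d$ and $s$.

The advice to design mainly against bias goes back to Box and Draper (1959). Minimax compromises between variance and bias were begun by Huber (1975); see Wiens (2025) for recent work. Hickernell and Liu (2002) related robustness to low discrepancy. The all-variance problem was studied on an interval by Studden (1977), and De Castro et al. (2019) give numerical methods for optimal polynomial designs in several variables. For high degree on a general region, the known limit theorem concerns D-optimal designs, which converge to the equilibrium measure of pluripotential theory (Bloom et al. (2010), Berman, Boucksom and Witt Nyström (2011); see also Henrion and Lasserre (2024)). We know of no such theorem for the integrated variance in several variables, or for a criterion with a bias term.

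Let $\rho$ be the density of the equilibrium measure in the interior of $\mathcal X$, and put

$$A=\int_{\mathcal X}\sqrt{\rho(x)}\,dx,\qquad \xi^*(dx)=A^{-1}\sqrt{\rho(x)}\,dx.\tag{1.3}$$

We call $\xi^*$ the *square-root law*. Section 2 shows that the all-variance designs converge to $\xi^*$, and that the efficiency of the uniform design tends to $A^2<1$. Section 3 shows that the least value of (1.2) over exact designs and linear estimators is asymptotic to $rA^2p/n$ precisely when $n/p\to\infty$. To first order, protection against bias then costs no variance. Section 4 determines, for Sobolev classes on the cube, exactly when ordinary least squares attains this value, and shows that larger experiments force it back to the uniform design. Section 5 evaluates $A^2$ and treats degree and dimension jointly.

Unless stated otherwise, $s$ is fixed and limits are taken as $d\to\infty$. The arguments apply equally along subsequences. Convergence of measures is weak convergence, $a_d\ll b_d$ means $a_d/b_d\to0$, and $C$ denotes constants that do not depend on $d$ or $n$.

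## 2. Development of the Square-Root Law

A design is a probability measure $\xi$ on $\mathcal X$ for which $\boldsymbol M_\xi=\int gg^\top d\xi$ is nonsingular. An $n$-run design is identified with its empirical measure. The variance function is

$$v_d(x;\xi)=g(x)^\top\boldsymbol M_\xi^{-1}g(x)=\max_{0\ne u\in\mathcal P_d}\frac{u(x)^2}{\int u^2d\xi}.\tag{2.1}$$

Ordinary least squares has $nJ_{\rm v}=\int v_d(x;\xi)\,dx$. The variance function of the uniform design is $B_d=|g|^2$.

We use two known facts. The first is that for every $\eta>0$ there are $\delta\in(0,1]$ and $C$ such that

$$\sup\{|u(x)|:\operatorname{dist}(x,\mathcal X)\le\delta\}\le Ce^{\eta d}\|u\|_2,\qquad u\in\mathcal P_d.\tag{2.2}$$

Indeed, let $T_k$ be the Chebyshev polynomial. Brudnyi and Ganzburg (1973) proved that $\sup_{\Gamma'}|u|\le T_d(\frac{1+t}{1-t})\sup_E|u|$ whenever $E$ fills at least the fraction $1-t^s$ of a convex body $\Gamma'$. Now $\mathcal X$ is a union of congruent truncated cones $\Gamma$. Take $\Gamma'$ to be the $\delta$-neighbourhood of $\Gamma$ and $E=\{x\in\Gamma:u(x)^2\le\|u\|_2^2/\delta\}$. Then $t\to0$ as $\delta\to0$, which gives (2.2).

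The second fact concerns the equilibrium measure $\omega$ of $\mathcal X$, a probability measure on $\mathcal X$. For any designs $\xi_d$,

$$\max_xv_d(x;\xi_d)=e^{o(d)}\quad\Longrightarrow\quad p^{-1}v_d(x;\xi_d)\,\xi_d(dx)\to\omega.\tag{2.3}$$

This is Theorem C of Berman, Boucksom and Witt Nyström (2011). Its volume hypothesis holds by Theorem A of Berman and Boucksom (2010), since the $L_2(\xi_d)$ and supremum norms on $\mathcal P_d$ differ by a factor $e^{o(d)}$. In particular, (2.2) gives $p^{-1}B_d\,dx\to\omega$. For a box, $\omega$ is the product of arcsine laws (Bedford and Taylor (1986)).

The first lemma uses localization by rapidly decreasing polynomials, as in Máté, Nevai and Totik (1991) and Kroó and Lubinsky (2013). We arrange it so that the localized polynomial can also be translated.

**Lemma 1.** *Let $Q$ be a compact subset of the interior of $\mathcal X$, and let $\varepsilon>0$. There is $\delta>0$ such that, for all large $d$ and each $x\in Q$, some polynomial $F$ of degree at most $(1+\varepsilon)d$ satisfies*

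$$F(0)^2=B_d(x),\qquad\int_{D_x}F^2dt\le1+o(1),\qquad\int_{D_x\cap\{|t|>\ell/d\}}F^2dt\le C\ell^{-2}+o(1).\tag{2.4}$$

*Here $D_x=\{t:\operatorname{dist}(x+t,\mathcal X)\le\delta\}$, and the bounds are uniform in $x\in Q$ and $\ell>0$.*

**Proof.** Let $R=1+\operatorname{diam}\mathcal X$, and let $k$ be the largest odd integer with $(s+2)k\le\varepsilon d$. The polynomial

$$\Psi(t)=\Big(1-\frac{|t|^2}{R^2}\Big)^k\prod_{j=1}^s\frac{T_k(t_j/R)}{kt_j/R}$$

has degree at most $\varepsilon d$, and $|\Psi(0)|=1$. Since $|T_k(z)|\le\min(1,k|z|)$ on $[-1,1]$,

$$|\Psi(t)|\le e^{-k|t|^2/R^2}\prod_{j=1}^s\min\Big(1,\frac R{k|t_j|}\Big),\qquad|t|\le R.\tag{2.5}$$

Choose $u\in\mathcal P_d$ with $\|u\|_2=1$ and $u(x)^2=B_d(x)$, and set $F(t)=u(x+t)\Psi(t)$. Let $a=\operatorname{dist}(Q,\partial\mathcal X)$. By (2.5), the ball $|t|\le a$ contributes at most $1$ and $C\ell^{-2}$ to the two integrals. On the rest of $D_x$, (2.2) gives $|F|\le C\exp(\eta d-ka^2/R^2)$. This tends to zero if $\eta$, and with it $\delta$, is small enough. ∎

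**Lemma 2.** *In the interior of $\mathcal X$, the measure $\omega$ has a continuous, positive and unbounded density $\rho$, and $B_d/p\to\rho$ uniformly on compact subsets.*

**Proof.** If $|y-x|\le\delta$, then $z-y\in D_x$ for all $z\in\mathcal X$. Inserting $F(\cdot-y)$ in (2.1) gives

$$B_d(x)\le(1+o(1))B_{d'}(y)\qquad\text{for }x,y\in Q,\ |x-y|\le\delta,\ d'\ge(1+\varepsilon)d.$$

Let $U\subset Q$ be a closed ball of diameter at most $\delta$, and let $\chi$ be a continuous probability density supported in $U$. Average the inequality against $\chi$, once in $y$ and once in $x$. As $p^{-1}B_d\,dx\to\omega$ and $p_d\sim d^s/s!$, we get

$$(1+\varepsilon)^{-s}\!\int\chi\,d\omega\le\liminf\min_U\frac{B_d}p\le\limsup\max_U\frac{B_d}p\le(1+\varepsilon)^s\!\int\chi\,d\omega.$$

For every $\varepsilon$, each interior point is the centre of such a ball. Hence $B_d/p$ converges locally uniformly to a continuous function, which must be the density of $\omega$.

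Let $\mathcal Y$ be the smallest coordinate box containing $\mathcal X$. By (2.1), $B_d$ dominates the corresponding function for Lebesgue measure on $\mathcal Y$. So $\rho$ dominates the product arcsine density of $\mathcal Y$. That density is positive, and it is unbounded in the interior of $\mathcal X$ because $\mathcal X$ touches $\partial\mathcal Y$. ∎

Optimal designs are typically discrete and change with $d$, so asymptotics for a fixed density do not bound their variance. The next lemma covers all designs. Call a sequence of Borel sets $S_d$ *thin* if $S_d$ can be covered by $o(d^s)$ balls of radius $1/d$.

**Lemma 3.** *Let $w\ge0$ be integrable and let $\phi\ge0$ be continuous on $\mathcal X$. For any designs $\xi_d$ and any thin sequence $S_d$,*

$$\liminf\Big[\frac1p\int v_d(x;\xi_d)w(x)\,dx+\int_{\mathcal X\setminus S_d}\phi^2d\xi_d\Big]\ge2\int\phi\sqrt{\rho w}\,dx.\tag{2.6}$$

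**Proof.** Fix $Q$, $\varepsilon$ and $\delta$ as in Lemma 1. Choose finitely many continuous $\chi_j\ge0$ with $\sum\chi_j\le1$, and with equality on $Q$. We may suppose that $\chi_j$ is supported in an interior ball $U_j$, with centre $x_j\in Q$ and radius at most $\delta$, on which $\rho\le(1+\varepsilon)\rho(x_j)$.

Apply Lemma 1 at $x_j$ with $\lfloor d/(1+\varepsilon)\rfloor$ in place of $d$. This gives $F_j\in\mathcal P_d$. Put $q_j(y)=\int F_j(z-y)^2\xi_d(dz)$ and $c^2=(1+\varepsilon)^{-s-2}$. By (2.1) and Lemma 2, for large $d$ and $y\in U_j$,

$$v_d(y;\xi_d)\,q_j(y)\ge F_j(0)^2\ge c^2p\rho(y).$$

Therefore

$$p^{-1}v_dw+\phi^2q_j\ge2c\,\phi\sqrt{\rho w}\qquad\text{on }U_j.\tag{2.7}$$

Let $G_d=\{y\in\mathcal X:\operatorname{dist}(y,S_d)>\ell_d/d\}$, where $\ell_d\to\infty$ so slowly that $\ell_d/d\to0$ and the volume of $\mathcal X\setminus G_d$ tends to zero. Splitting the next integral at $|z-y|=\ell_d/d$, we obtain from (2.4) and uniform continuity that

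$$\int_{G_d}\chi_j(y)\phi(y)^2F_j(z-y)^2dy\le1_{\{z\notin S_d\}}\,\chi_j(z)\phi(z)^2+o(1),$$

uniformly in $z\in\mathcal X$. Multiply (2.7) by $\chi_j$, integrate over $G_d$, and sum over $j$. The left side of (2.6) is then seen to be at least $2c\int_Q\phi\sqrt{\rho w}\,dx$. Finally let $\varepsilon\to0$ and let $Q$ exhaust the interior. ∎

The variance may now be averaged with respect to a measure of any smoothness. This allows, for example, a region of interest smaller than the design region.

**Theorem 1.** *Let $\mu$ be a probability measure on $\mathcal X$ with $\mu(\partial\mathcal X)=0$, and let $w$ be the density of its absolutely continuous part. Put $I_d(\xi)=\int v_d(x;\xi)\,\mu(dx)$ and $A_\mu=\int\sqrt{\rho w}\,dx$. Then*

$$\lim_{d\to\infty}\frac1p\inf_\xi I_d(\xi)=A_\mu^2.\tag{2.8}$$

*If $A_\mu>0$ and $I_d(\xi_d)/p\to A_\mu^2$, then $\xi_d\to A_\mu^{-1}\sqrt{\rho w}\,dx$, and $\xi_d(S_d)\to0$ for every thin sequence $S_d$.*

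**Proof.** Lemma 3 with $\phi\equiv A_\mu$ gives the lower bound in (2.8) and the assertion on thin sequences.

To identify the limit, let $\xi$ be a subsequential limit of $\xi_d$ and write $\xi_\mu=A_\mu^{-1}\sqrt{\rho w}\,dx$. Take $S_d$ empty and $\phi=A_\mu(1+t\psi)$, where $\psi$ is continuous, $|\psi|\le1$ and $|t|\le1$. Then (2.6) yields

$$2t\int\psi\,d(\xi-\xi_\mu)+t^2\int\psi^2d\xi\ge0.$$

Small values of $t$ of both signs show that $\xi=\xi_\mu$.

For the upper bound, let $k=\lceil\sqrt d\,\rceil$ and $d'=d+2k$, and let $\zeta$ be D-optimal for degree $d'$. By Kiefer and Wolfowitz (1960), $v_{d'}(\cdot;\zeta)\le p_{d'}$, with equality on the support of $\zeta$. Thus $\zeta\to\omega$ by (2.3). Fix a continuous $\psi>0$. Uniformly in $u\in\mathcal P_d$ and $x\in\mathcal X$,

$$u(x)^2\le p_{d'}\int u(z)^2\Big(1-\frac{|z-x|^2}{R^2}\Big)^{2k}\zeta(dz)\le\frac{(1+o(1))\,p}{\psi(x)}\int u^2\psi\,d\zeta.$$

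The design proportional to $\psi\zeta$ therefore has

$$\limsup I_d/p\le\int\psi\,d\omega\int\psi^{-1}d\mu.\tag{2.9}$$

Let $a$ and $b$ be the densities of $\omega$ and $\mu$ with respect to $\omega+\mu$. For $\psi=\{(b+\varepsilon)/(a+\varepsilon)\}^{1/2}$, each factor in (2.9) is at most $\int\{(a+\varepsilon)(b+\varepsilon)\}^{1/2}d(\omega+\mu)$, which tends to $A_\mu$ as $\varepsilon\to0$. This $\psi$ is bounded away from $0$ and $\infty$, and can be approximated in $L_1(\omega+\mu)$ by continuous functions with the same bounds. The infimum of the right side of (2.9) is thus at most $A_\mu^2$. ∎

From now on $\mu$ is uniform, so that $A_\mu=A$ and the limit is $\xi^*$. Since $\rho$ is not constant, $A^2<\int\rho\,dx\le1$.

**Remark 1.** Wiens (2000) considered the design with density proportional to $|g|$, analysed by least squares with weights $1/|g|$. In the continuous setting it has no bias for any $h$, and $nJ_{\rm v}=(\int|g|\,dx)^2$. The functions $|g|/\sqrt p$ are bounded in $L_2$, so Lemma 2 gives $(\int|g|\,dx)^2/p\to A^2$. By Theorem 1, this unbiased procedure asymptotically has the smallest variance of all.

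## 3. Exact Designs in the Presence of Bias

To pass to $n$ runs we use the solution of the Kadison–Singer problem by Marcus, Spielman and Srivastava (2015), in the form given by Kyng, Luh and Song (2020). For any finitely many vectors $u_i$, there are signs such that

$$\Big\|\sum\pm u_iu_i^\top\Big\|\le4\Big\|\sum|u_i|^2u_iu_i^\top\Big\|^{1/2}\tag{3.1}$$

in operator norm. The following consequence is known in essence (Friedland and Youssef (2019)). We include the short halving argument.

**Lemma 4.** *For every $\eta>0$ there is $C_1$ with the following property. Let $q$ be a probability density on $\mathcal X$, and let $z$ be a measurable map into a separable Hilbert space. Suppose that $|z|^2\le N$, where $N\ge1$, and that $\Sigma=\int zz^\top q\,dx$ has norm at most one. Then for each $n\ge C_1N$ there are points $x_1,\ldots,x_n$ with $\|n^{-1}\sum z(x_i)z(x_i)^\top-\Sigma\|\le\eta$.*

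**Proof.** Append to $z$ a coordinate equal to 1, so that $|z|^2\le2N$ and $\|\Sigma\|\le2$. Let $0<\varepsilon\le1/4$ and $\gamma=(\varepsilon/40)^2$. By the law of large numbers in Hilbert–Schmidt norm, there is a finite sample, with common weight $w\le\gamma/N$, whose moment operator is within $\varepsilon$ of $\Sigma$.

Apply (3.1), keep the points with a plus sign, and double the weight. As long as the moment operator has norm at most 4, this changes it by at most $4(8Nw)^{1/2}$. Repeat until $w>\gamma/N$. The changes sum to at most $40\sqrt\gamma=\varepsilon$, so the norm does stay below 4.

If $n'$ points remain, the appended coordinate gives $|n'w-1|\le2\varepsilon$, whence $n'\le2N/\gamma$. For $n\ge2N/(\gamma\varepsilon)$, share $n$ runs among these points as evenly as possible. Each weight changes by a factor $1+O(\varepsilon)$, and the total error is $O(\varepsilon)$. ∎

Let $K(x,y)=\sum_k\lambda_ke_k(x)e_k(y)$ be the Mercer expansion, with $\lambda_1\ge\lambda_2\ge\cdots$, and let $\kappa=\max_xK(x,x)$. As $d$ grows, the spaces $\mathcal H$ decrease to $\{0\}$. Thus $K(x,x)$ decreases to zero, and Dini's theorem gives

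$$\sum_k\lambda_k\le\kappa\to0.\tag{3.2}$$

Part (ii) of the next theorem uses the enlarged weighted least squares fit of Krieg and Ullrich (2021) and Dolbeault, Krieg and Ullrich (2023). The point here is that their type of bias bound is compatible with the sharp variance constant.

**Theorem 2.** *For every $\varepsilon>0$ there are positive $c$, $C$ and $d_0$, depending only on $\varepsilon$ and $\mathcal X$, such that the following hold for $d\ge d_0$ and $p\le cn$.*

(i) *Some $n$-run design, with ordinary least squares, has*
$$J_{\rm v}\le(A^2+\varepsilon)\frac pn,\qquad J_{\rm b}\le C\Big(\lambda_1+\frac{\kappa p}n\Big).$$

(ii) *Some $n$-run design, with a suitable linear estimator, has*
$$J_{\rm v}\le(A^2+\varepsilon)\frac pn,\qquad J_{\rm b}\le\frac Cn\sum_{k>cn}\lambda_k.$$

**Proof.** It suffices to take $\varepsilon\le1/2$ and obtain $A^2+O(\varepsilon)$. The last paragraph of the proof of Theorem 1, with $q_0\propto1/\psi$, gives a continuous probability density $q_0>0$ with $\int q_0^{-1}d\omega\le A^2+\varepsilon$. For large $d$, then,

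$$\int|g|^2q_0^{-1}dx\le(A^2+2\varepsilon)p.$$

Put $b=\frac12\min q_0$ and $\eta=\varepsilon b$. Let $C_1$ be the constant of Lemma 4 for accuracy $\eta/3$, and set $N=n/C_1$ and $c=\varepsilon/(4C_1)$.

In each part we shall choose an orthonormal vector of functions $\tilde g$ beginning with $g$, a probability density $q\ge(1-\varepsilon)q_0\ge b$, and a map $z_3$. They will be such that each of

$$z_1=\tilde g/\sqrt q,\qquad z_2=\sqrt b\,g/q,\qquad z_3$$

has squared length at most $N$ and, under $q$, a moment operator of norm at most one. For $z_2$ this follows from the same property of $z_1$. Lemma 4, applied to $(z_1,z_2,z_3)/\sqrt3$, gives $n$ points that reproduce all moment and cross-moment operators to within $\eta$.

In particular, $\boldsymbol W=n^{-1}\sum z_1(x_i)z_1(x_i)^\top$ is within $\eta$ of $\boldsymbol I$. Let $\boldsymbol Y$ have columns $\tilde g(x_i)/(nq(x_i))$, and let $\boldsymbol E$ select the first $p$ coordinates. Then $\boldsymbol L=\boldsymbol{EW}^{-1}\boldsymbol Y$ satisfies $\boldsymbol{LX}=\boldsymbol I$. With $\|\cdot\|_F$ the Frobenius norm,

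$$n\|\boldsymbol{EY}\|_F^2\le\int\frac{|g|^2}q\,dx+\frac{p\eta}b,\qquad n\|\boldsymbol Y\|^2\le\frac2b,\qquad\|\boldsymbol E(\boldsymbol W^{-1}-\boldsymbol I)\|_F\le2\eta\sqrt p.$$

It follows that

$$\Big(\frac{nJ_{\rm v}}p\Big)^{1/2}\le\Big(\frac{A^2+2\varepsilon}{1-\varepsilon}+\varepsilon\Big)^{1/2}+2\varepsilon.$$

By the Gauss–Markov theorem, this bound also holds for ordinary least squares on the same points. It remains to make the choices and bound the bias. If the number $\tau$ below is zero, take $z_3=0$ and $f=0$.

(i) Let $\tilde g=g$, and put

$$q=\Big(1-\frac pN\Big)q_0+\frac{|g|^2}N,\qquad\tau=\lambda_1\max q_0+\frac{\kappa p}N,\qquad z_3(x)=\frac{K(\cdot,x)}{\sqrt\tau}\in\mathcal H.$$

The requirements hold because $\kappa/\tau\le N$ and $\int h^2q\,dx\le\tau\|h\|^2$. Let $\hat h\in\mathcal P_d$ be the ordinary least squares fit to the values $h(x_i)$. Then

$$\tfrac12\|\hat h\|_2^2\le\frac1n\sum\frac{\hat h(x_i)^2}{q(x_i)}\le\frac1{bn}\sum h(x_i)^2\le\frac{2\tau}b\|h\|^2.$$

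Hence $J_{\rm b}\le4\tau/b$.

(ii) Let $k_0=\lfloor cn\rfloor\ge p$ and $\tau=k_0^{-1}\sum_{k>k_0}\lambda_k\ge\lambda_{2k_0}$. Omitting terms with $\lambda_k=0$, put

$$\tilde g=(g,e_1,\ldots,e_{2k_0}),\qquad f=\big(\sqrt{\lambda_k/\tau}\;e_k\big)_{k>2k_0}.$$

Then $\gamma=N^{-1}\int(|\tilde g|^2+|f|^2)\,dx\le4k_0/N\le\varepsilon$. The requirements hold for

$$q=(1-\gamma)q_0+(|\tilde g|^2+|f|^2)/N,\qquad z_3=f/\sqrt q.$$

Any $h$ with $\|h\|\le1$ is a combination of $e_1,\ldots,e_{2k_0}$, which $\boldsymbol L$ annihilates, plus $\sqrt\tau\,a^\top f$ with $|a|\le1$. The cross-moment of $z_1$ and $z_3$ is zero under $q$, so it has norm at most $\eta$ on the design. Therefore $J_{\rm b}\le\|\boldsymbol W^{-1}\|^2\eta^2\tau\le\tau$. ∎

Let $J^{\rm lin}$ be the infimum of (1.2) over $n$-run designs and linear estimators, and let $J^{\rm ls}$ be the infimum when ordinary least squares is used. A sequence of designs is *asymptotically optimal* if the ratio of its loss to the relevant infimum tends to one.

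**Theorem 3.** *Fix $r\in(0,1]$ and let $n=n_d\ge p$.*

(i) *$J^{\rm lin}\sim rA^2p/n$ if and only if $n/p\to\infty$.*

(ii) *If $n/p\to\infty$ and $\lambda_1\ll p/n$, then also $J^{\rm ls}\sim rA^2p/n$.*

(iii) *Any designs and linear estimators with $J\sim rA^2p/n$ have $J_{\rm v}\sim A^2p/n$, and the designs converge to $\xi^*$.*

**Proof.** For any linear estimator on a design $\xi_d$, the Gauss–Markov theorem and Theorem 1 give

$$\frac{nJ}{rp}\ge\frac{nJ_{\rm v}}p\ge\frac{I_d(\xi_d)}p\ge A^2-o(1).$$

With Theorem 1 this proves (iii). With Theorem 2 and (3.2) it proves (ii) and the sufficiency in (i).

Suppose now that $J\sim rA^2p/n$ while $n/p\le C$ along a subsequence. Since $\|\boldsymbol M_{\xi_d}^{-1}\|\le I_d(\xi_d)=O(p)$, (2.2) shows that $\max v_d=e^{o(d)}$. By (2.1), $v_d\le n$ at every design point. Hence (2.3) and (iii) give $\omega\le C\xi^*$, that is, $\rho\le C\sqrt\rho/A$. This contradicts the unboundedness of $\rho$. ∎

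**Remark 2.** Suppose that $\xi_d$ converges to the uniform measure. Letting compactly supported $\phi$ increase to $\sqrt\rho$ in Lemma 3 gives $\liminf nJ_{\rm v}/p\ge\int\rho\,dx$. When $n/p\to\infty$, the limiting efficiency $J^{\rm lin}/J$ of such designs is therefore at most $A^2/\int\rho\,dx<1$, whatever linear estimator is used.

## 4. Transition to the Uniform Design

Ordinary least squares does not reweight a nonuniform design, so some condition like that in Theorem 3(ii) is needed. In this section $\mathcal X=[0,1]^s$, the estimator is ordinary least squares, $m$ is a positive integer, and $\mathcal F$ is one of two spaces:

- the Sobolev space $H^m([0,1]^s)$ with $m>s/2$, in which case we put $m^*=m$;
- the $s$-fold tensor product of $H^m([0,1])$, used by Yue and Hickernell, in which case we put $m^*=ms$.

Any equivalent Hilbert norm may be used. The main difficulty is that a design can put substantial mass on a thin set, where a polynomial of small $L_2$ norm need not be small. The next two lemmas isolate this mass and remove it from the normal equations.

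**Lemma 5.** *Given designs $\xi_d$, there are a subsequence and thin sets $S_d$ such that the restriction $\nu_d$ of $\xi_d$ to $\mathcal X\setminus S_d$ satisfies $\nu_d(S'_d)\to0$ for every thin sequence $S_d'$. For any $\nu_d$ with this property,*

$$u_d\in\mathcal P_d,\quad\|u_d\|_2\to0,\quad\int u_d^2\,d\xi_d\le C\quad\Longrightarrow\quad\int|u_d|\,d\nu_d\to0.\tag{4.1}$$

**Proof.** Let $a_{d,k}$ be the supremum of the $\xi_d$-mass of a union of at most $d^s/k$ balls of radius $1/d$. Pass to a subsequence along which $a_{d,k}\to a_k$ for every $k$, and let $a_\infty=\lim a_k$. Letting $k$ grow slowly with $d$ gives thin sets with $\xi_d(S_d)\to a_\infty$. Every thin sequence, in particular $S_d\cup S'_d$, has upper limiting mass at most $a_\infty$. This proves the first assertion.

For (4.1), by the Cauchy–Schwarz inequality it suffices to show that the sets $\{|u_d|>\eta\}$ are thin for each $\eta>0$. Let $Q$ be a compact subset of the interior, and take $\Psi$ from Lemma 1 with $\varepsilon=1$. By (2.1) and Lemma 2, for $y\in Q$,

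$$u_d(y)^2\le B_{2d}(y)\int u_d(z)^2\Psi(z-y)^2dz\le Cd^s\int u_d(z)^2\Psi(z-y)^2dz.$$

If points $y_i\in Q$ are $1/d$ apart, (2.5) gives $\sum_i\Psi(z-y_i)^2\le C$, and so $\sum_iu_d(y_i)^2=o(d^s)$. A maximal such family in $Q\cap\{|u_d|>\eta\}$ shows that these sets are thin. Finally, for any $\gamma>0$ we can choose $Q$ so that $\gamma d^s$ balls of radius $1/d$ cover $\mathcal X\setminus Q$ for large $d$. ∎

Write $x_j=(1+\cos t_j)/2$ with $0\le t_j\le\pi$. For a multi-index $\beta$, the function $u_\beta=\prod_j\cos\beta_jt_j$ is a polynomial in $x$ of degree $|\beta|=\sum_j\beta_j$. The next construction adapts the peak functions familiar from the F. and M. Riesz theorem.

**Lemma 6.** *Let $S_d$ be thin, and let $\beta=\beta(d)$ satisfy $|\beta|\le d$ and $\min_j\beta_j\ge d/(2s)$. There are $\tilde u\in\mathcal P_d$ with $|\tilde u|\le1$ on $\mathcal X$, $\sup_{S_d}|\tilde u|\to0$ and $\|\tilde u-u_\beta\|_2\to0$.*

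**Proof.** Regard $t$ as a point of the torus $(\mathbb R/2\pi\mathbb Z)^s$, with normalized measure. Let $\tilde S$ be the preimage of $S_d$, and let $\chi$ be the indicator of the $\ell/d$-neighbourhood of $\tilde S$. The map $t\mapsto x$ is a contraction and the arcsine law is absolutely continuous. Hence we can let $\ell\to\infty$ so slowly that $\ell^2\int\chi\to0$. Put

$$\chi^\sharp(t)=\sum_{k_1+\cdots+k_s=0}\hat\chi(k)e^{ik\cdot t}+2\sum_{k_1+\cdots+k_s<0}\hat\chi(k)e^{ik\cdot t},\qquad\Phi_0=\frac1{1+\ell\chi^\sharp}.$$

Since $\operatorname{Re}\chi^\sharp=\chi$, we have $|\Phi_0|\le1/(1+\ell\chi)$ and $\int|\Phi_0-1|^2\le4\ell^2\int\chi\to0$.

For almost every $t$, the function $\tau\mapsto\chi^\sharp(t_1-\tau,\ldots,t_s-\tau)$ lies in the Hardy space of the disc and has nonnegative real part. The corresponding restriction of $\Phi_0$ therefore extends to a bounded analytic function. It follows that $\hat\Phi_0(k)=0$ when $\sum_jk_j>0$.

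Let $\Phi$ be the convolution of $\Phi_0$ with the product Fejér kernel of degree $\lfloor d/(2s)\rfloor$. That kernel has mass $O(1/\ell)$ outside the ball of radius $\ell/d$. Thus $|\Phi|\le1$, $|\Phi|=O(1/\ell)$ on $\tilde S$, and $\Phi\to1$ in mean square. Define

$$\tilde u=\sum_k\operatorname{Re}\hat\Phi(k)\,u_{\beta+k}.$$

Every index $\beta+k$ that occurs is nonnegative and has sum at most $d$, so $\tilde u\in\mathcal P_d$. Also, $\tilde u$ is the average of $\operatorname{Re}\{e^{i\beta\cdot t}\Phi(t)\}$ over the sign changes of the coordinates of $t$, and these preserve $\tilde S$. The three assertions follow. ∎

**Lemma 7.** *Let $\xi_d$ be exact designs, let $S_d$ and $\nu_d$ be as in Lemma 5, and suppose that $\nu_d\to\nu$.*

(i) *If $J_{\rm b}\ll d^{-2m^*}$, then $\nu$ is a multiple of Lebesgue measure on $(0,1)^s$.*

(ii) *If $J_{\rm b}\ll d^{-2m}$ and the $S_d$ are empty, then the first marginal of $\nu$ is a multiple of Lebesgue measure on $(0,1)$.*

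**Proof.** (i) Let $a=2m+2$, and put

$$h_\alpha=\prod_{j=1}^s\sin^{a-1}t_j\,\cos\alpha_jt_j.$$

We have $\int_0^\pi\sin^at\,\cos\alpha_jt\,\cos kt\,dt=0$ for $0\le k<\alpha_j-a$. So $h_\alpha$ is orthogonal to $\mathcal P_d$ when $|\alpha|>d+sa$. If all $\alpha_j=O(d)$, each differentiation in $x_j$ lowers the power of $\sin t_j$ by at most two and contributes a factor $O(d)$. Hence $\|h_\alpha\|\le Cd^{m^*}$.

Let $h$ be such a function and let $\hat h$ be its least squares fit. Then $\|\hat h\|_2^2\le J_{\rm b}\|h\|^2\to0$. Since $|h|\le1$, both $\hat h$ and $h-\hat h$ have $L_2(\xi_d)$ norm at most one. Take $\beta$ and $\tilde u$ as in Lemma 6. The normal equations, followed by (4.1) for $\hat h$ and for $\tilde u-u_\beta$, give

$$0=\int(h-\hat h)\tilde u\,d\xi_d=\int(h-\hat h)\tilde u\,d\nu_d+o(1)=\int hu_\beta\,d\nu_d+o(1).\tag{4.2}$$

We next combine these relations so that the high frequencies cancel. Fix positive integers $l_1,\ldots,l_s$ with $|l|>s(a+1)$. Choose $\beta$ with $|\beta|=d$ and $\beta_j\ge d/s-1$, and set $\alpha_j=\beta_j+l_j-1$, so that $|\alpha|>d+sa$. In each coordinate,

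$$\cos\alpha_jt\,\cos\beta_jt-\cos(\alpha_j+1)t\,\cos(\beta_j-1)t=\sin t\,\sin l_jt.$$

Consequently

$$\sum_{e\in\{0,1\}^s}(-1)^{|e|}h_{\alpha+e}\,u_{\beta-e}=\prod_{j=1}^s\sin^at_j\,\sin l_jt_j.$$

The right side is continuous and does not depend on $d$. By (4.2), its $\nu$-integral is zero.

On the open cube, the measure $(\prod_j\sin^at_j)\,\nu$ therefore has a finite sine expansion, with indices $|l|\le s(a+1)$. Since $\sin lt/\sin t$ is a polynomial of degree $l-1$ in $\cos t$, this means that

$$\nu(dx)=P(x)\prod_{j=1}^s\{x_j(1-x_j)\}^{-a/2}dx,\qquad P\in\mathcal P_{sa}.$$

Because $\nu$ is finite, $P$ must be divisible by $\prod_j\{x_j(1-x_j)\}^{a/2}$. This divisor has degree $sa$, so the quotient is constant.

(ii) Repeat the argument with the one-variable functions $h_\alpha$ and $u_\beta$ of $x_1$ alone. These $h_\alpha$ have norm $O(d^m)$ in either space, and are orthogonal to $\mathcal P_d$ for $\alpha>d+a$. As $S_d$ is empty, (4.2) holds with $\tilde u=u_\beta$. The last step, with $s=1$, then applies to the first marginal. ∎

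**Theorem 4.** *Fix $r\in(0,1)$ and let $n=n_d\ge p$.*

(i) *$J^{\rm ls}\sim rA^2p/n$ if and only if $d^s\ll n\ll d^{s+2m}$. In that case all asymptotically optimal designs converge to the square-root law.*

(ii) *If $n\gg d^{s+2m^*}$, then $J^{\rm ls}\sim rp/n$, and all asymptotically optimal designs converge to the uniform measure.*

**Proof.** (i) Let $\Pi_j$ be the Legendre projection of degree $\lfloor d/s\rfloor$ in the variable $x_j$. For $h\in\mathcal H$ we have $\Pi_1\cdots\Pi_sh=0$. Jackson's inequality gives

$$\|h\|_2\le\sum_j\|h-\Pi_jh\|_2\le Cd^{-m}\sum_j\|\partial_j^mh\|_2\le Cd^{-m}\|h\|.$$

So $\lambda_1\le Cd^{-2m}$, and Theorem 3 gives the sufficiency and the limit law.

Conversely, let designs $\xi_d$ have $J\sim rA^2p/n$. By Theorem 3 and its proof, $n\gg d^s$, $\xi_d\to\xi^*$ and $J_{\rm b}\ll p/n$. By Theorem 1, the sets $S_d$ of Lemma 5 may be taken empty. If $n/d^{s+2m}$ were bounded below along a subsequence, we would have $J_{\rm b}\ll d^{-2m}$ there. Lemma 7(ii) would then make the first marginal of $\xi^*$ uniform. But its density is proportional to $\{x(1-x)\}^{-1/4}$.

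(ii) First draw $n$ independent uniform points. We have $\max B_d\le(d+1)^{2s}$ and $n\gg d^{2s+1}$. For fixed $\eta\in(0,1)$, the matrix Chernoff inequality (Tropp (2012)) gives

$$P(\|\boldsymbol M_\xi-\boldsymbol I\|>\eta)\le2p\exp\{-n\eta^2/(3\max B_d)\}\to0.$$

Since $\int g(x)K(x,y)\,dx=0$, we also have

$$E\operatorname{tr}(n^{-2}\boldsymbol X^\top\boldsymbol{KX})=n^{-1}\int B_d(x)K(x,x)\,dx\le\kappa p/n.$$

By (3.2), some realizations have $J_{\rm v}\sim p/n$ and $J_{\rm b}\ll p/n$. Thus $J^{\rm ls}\le(1+o(1))rp/n$.

Now let $\xi_d$ be asymptotically optimal. Then $\limsup I_d(\xi_d)/p\le1$ and $J_{\rm b}=O(p/n)\ll d^{-2m^*}$. By Lemmas 5 and 7(i), every subsequence has a further subsequence along which $\nu_d\to\nu$, where $\nu=c\,dx$ on the open cube and $c\le1$. Use Lemma 3 with compactly supported $\phi$ increasing to $\sqrt\rho$. As $\int\rho\,dx=1$ on the cube,

$$\liminf I_d(\xi_d)/p\ge2-c.$$

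Hence $c=1$ and $I_d(\xi_d)/p\to1$. The measures $\xi_d-\nu_d$ then have vanishing mass, so $\xi_d$ converges to the uniform measure. ∎

**Remark 3.** For $H^m$ the two parts meet at $n\asymp d^{s+2m}$. At this order the variance $p/n$ equals the largest possible squared size $d^{-2m}$ of the omitted part of the response. Theorem 4 thus confirms the advice of Box and Draper when the omitted part dominates, and gives its exact cost when the noise dominates.

## 5. Illustrative Examples

The equilibrium measures below are taken from Bedford and Taylor (1986) and Baran (1995).

**Example 1.** *The cube.* The square-root law is a product of ${\rm Beta}(\frac34,\frac34)$ distributions, and

$$A^2=\{4\Gamma(\tfrac34)^4/\pi^2\}^s=(0.9138\ldots)^s.$$

Let $e(d,s)=p^{-1}\inf_\xi I_d(\xi)$. This is the efficiency of the continuous all-bias design when the model is correct. Its logarithm can be determined up to absolute constants for all degrees and dimensions at once.

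**Theorem 5.** *For all $d,s\ge1$,*

$$3^{-sd/(s+d)}\le e(d,s)\le\exp\Big\{-\frac{sd}{130(s+d)}\Big\}.\tag{5.1}$$

*Moreover, $e(d,s)\to\{4\Gamma(\frac34)^4/\pi^2\}^s$ as $d\to\infty$, and $e(d,s)\to3^{-d}$ as $s\to\infty$.*

**Proof.** Work on $[-1,1]^s$ with the uniform probability measure. Take for $g$ the products $g_k$, $|k|\le d$, of orthonormal Legendre polynomials $P_j$. Let $Z$ be the number of nonzero entries of a uniformly chosen index $k$. Then $P(Z=j)=\binom sj\binom dj/p$, so $Z$ is hypergeometric with mean $sd/(s+d)$.

For $u=\prod_jT_{k_j}(x_j)$, the Cauchy–Schwarz inequality gives

$$(\boldsymbol M_\xi^{-1})_{kk}\ge\frac{(\int ug_k)^2}{\int u^2d\xi}\ge\prod_jc_{k_j}^2,\qquad c_j=\int T_jP_j.$$

Comparison of leading coefficients gives $c_0=1$, $c_1^2=1/3$, and $c_{j+1}^2/c_j^2=4(j+1)^2/\{(2j+1)(2j+3)\}>1$ for $j\ge1$. Hence $e(d,s)\ge E3^{-Z}$, and Jensen's inequality gives the lower bound.

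For the upper bound use the $s$-fold product of a one-dimensional design. If $a_j$ is the uniform mean square of its $j$th orthonormal polynomial, then

$$I_d=\sum_{|k|\le d}\prod_ja_{k_j}.\tag{5.2}$$

Take the density $1+(x^2-\frac13)/12$. Its information matrix of degree $j\ge1$ is $\boldsymbol I+\boldsymbol D$, where $\boldsymbol D$ has spectrum in $[-\frac1{36},\frac1{18}]$. Also $\operatorname{tr}\boldsymbol D\ge j/72$, since $\int x^2P_i^2\ge\frac12$ for $i\ge1$. On this interval $(1+z)^{-1}\le1-z+\frac1{324}$, so

$$a_0+\cdots+a_j=\operatorname{tr}(\boldsymbol I+\boldsymbol D)^{-1}\le1+\gamma j,\qquad\gamma=1-\tfrac1{130}.$$

Summing (5.2) one coordinate at a time gives $e(d,s)\le E\gamma^Z$. By Hoeffding (1963), the mean of a convex function of a hypergeometric variable is at most its binomial counterpart. Thus $E\gamma^Z\le\exp\{-(1-\gamma)EZ\}$, proving (5.1).

The first limit is Theorem 1. For the second, use in (5.2) a symmetric nonsingular design with nearly all its mass at $\pm1$, so that $a_1\le\frac13+\varepsilon$. As $s\to\infty$, the proportion of indices consisting of $d$ ones and $s-d$ zeros tends to one. Hence $\limsup e(d,s)\le(\frac13+\varepsilon)^d$, and (5.1) gives the matching bound. ∎

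**Example 2.** *The ball.* In unit-ball coordinates the equilibrium density is proportional to $(1-|x|^2)^{-1/2}$. The square-root law has density proportional to $(1-|x|^2)^{-1/4}$, and

$$A^2=\frac s2\,\frac{{\rm B}(s/2,3/4)^2}{{\rm B}(s/2,1/2)},$$

where B is the beta function. As $s\to\infty$ this tends to $\Gamma(\frac34)^2/\sqrt\pi$. Whether the limiting efficiency decays to zero with the dimension therefore depends on the shape of the region.

**Example 3.** *The simplex.* For mixtures of $s+1$ components, the equilibrium measure is Dirichlet with all parameters $\frac12$. The square-root law is Dirichlet with all parameters $\frac34$, and

$$A^2=\frac{s!\,\Gamma(\frac{s+1}2)\,\Gamma(\frac34)^{2s+2}}{\pi^{(s+1)/2}\,\Gamma(\frac{3s+3}4)^2}.$$

Table 1. Limiting efficiency $A^2$ of the uniform design.

| Region | $s=1$ | $s=2$ | $s=3$ | $s\to\infty$ |
|---|---|---|---|---|
| Cube | 0.914 | 0.835 | 0.763 | 0 |
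| Ball | 0.914 | 0.889 | 0.877 | 0.847 |
| Simplex | 0.914 | 0.840 | 0.773 | 0 |

## 6. Summary

For polynomial models of high order, the integrated variance is minimized by the normalized geometric mean of the uniform and equilibrium densities. This holds on every Lipschitz region and in every dimension. When $n/p\to\infty$ and a weighted estimator is allowed, the same law is optimal for the compound criterion, whatever the continuous kernel, and the continuous uniform design has limiting efficiency $A^2$. With ordinary least squares on the cube, the value $rA^2p/n$ is attained exactly when $d^s\ll n\ll d^{s+2m}$. For $H^m$, the uniform law takes over immediately above this range.

Three cases are not settled. We have not found the optimal constant when $n/p$ stays bounded, or when $n\asymp d^{s+2m}$ under ordinary least squares. For tensor product spaces with $s\ge2$, the constant $A^2$ is lost at $n\asymp d^{s+2m}$, but convergence to the uniform law is proved only for $n\gg d^{s+2ms}$. In addition, the exact designs of Theorem 2 come from an existence argument, and the limit theorems give no rate of convergence.
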